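\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf\em #1:}}{\hfill$\Box$\bigskip}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\var}{\mathit{var}}
\newcommand{\load}{\mathit{load}}

\begin{document}

\title{Lightly Conflicting Islands for SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of clauses is an island if its solutions are connected by single flips.
Fang, Kilani, Lee and Stuckey proved that this holds when the primal literals
of the clauses do not conflict. We extend their theorem by replacing primal
literals with subclauses, which may conflict provided that every conflicting
literal obeys a weighted bound on its occurrences. The new condition can be
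recognised in polynomial time. In particular, for every $k\ge3$, clauses with
at least $k$ distinct variables each form a satisfiable island if no literal
occurs more than $k-2$ times. This bound is best possible for every such $k$.
The bound that follows from known results on independent transversals is
about $k/2$.
\end{abstract}

\section{Background and Definitions}\label{back}

We first fix our notation and state the topological facts that we need.

\subsection{SAT}

A \emph{literal} is a Boolean variable $x$ or its complement $\bar x$. A
\emph{clause} is a non-empty set of literals on distinct variables, read as a
disjunction. Sets of clauses are finite and may contain repeated clauses,
which are counted separately. We write $\lit(C)$ and $\var(C)$ for the
literals and the variables that occur in $C$. A literal $l\in\lit(C)$ is
\emph{conflicting} in $C$ if $\bar l\in\lit(C)$, and \emph{pure} otherwise.

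\subsection{Local Search}

Fix variables $x_1,\dots,x_n$ that include $\var(C)$. A \emph{state} assigns
0 or 1 to each of them. It is a \emph{solution} of $C$ if it makes some
literal of every clause true. A \emph{local move} flips one variable.

\subsection{Homology}

We use singular homology with rational coefficients \cite{hatcher}. A space
$X$ is non-empty and path-connected exactly when $H_0(X)\cong\mathbb Q$. We
have $H_q(\mathbb R^r,\mathbb R^r-\{0\})=0$ for $q\ne r$, and
$H_q(\mathbb R^n,X)=0$ for all $q$ if $X\subseteq\mathbb R^n$ is
contractible. Finally, for open sets $A,B\subseteq\mathbb R^n$ and
$Z\subseteq A\cap B$, there is an exact sequence
\begin{equation}\label{exact}
H_{q+1}(A\cup B,B)\to H_q(A\cap B,Z)\to H_q(A,Z)\to H_q(A\cup B,B).
\end{equation}
This is the sequence of the triple $(A,A\cap B,Z)$, combined with the
excision isomorphism $H_*(A,A\cap B)\cong H_*(A\cup B,B)$.

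\section{Island Constraints}\label{island}

Following Fang, Kilani, Lee and Stuckey \cite{fang}, we call $C$ an
\emph{island} if any two of its solutions are joined by local moves that
visit only solutions. An island is \emph{compositional} if all its subsets
are islands. Recognising islands is PSPACE-complete already for 3-CNF
\cite{gopalan}, so one looks for sufficient conditions.

The condition of \cite{fang} starts from a total order on the variables. The
\emph{primal literal} of a clause is its literal on the least variable, and
$C$ is \emph{primal non-conflicting} if no two primal literals are
complementary. The main theorem of \cite{fang} says that such a set is an
island. Elimination orderings play the same role for integer linear systems
\cite{kimura,shigenobu}.

The strongest general condition that we know of comes from independent
transversals. Form a graph with a vertex for each occurrence of a literal,
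join complementary occurrences, and take the clauses as the parts. If the
reconfiguration graph of independent transversals is connected, then $C$ is
an island. Suppose that all clauses have at least $k$ literals and each
literal occurs at most $s$ times. The theorem of Buys, Kang and Ozeki
\cite{buys} then gives an island when $s<k/2$, and also when $s=k/2$ unless
certain extremal subgraphs are present. See \cite{cames} for recent bounds
on the diameter. More generally, Wdowinski's topological Hall theorem
\cite[Theorem 2.2]{wdowinski}, specialised to this graph, gives an island
under the following condition:
\begin{quote}
every non-empty $T\subseteq C$ has a pure literal or satisfies
$|\var(T)|>|T|$.
\end{quote}
We call such a $C$ a \emph{Hall set}. Every primal non-conflicting set is a
Hall set. Other recent work treats Horn formulas with few occurrences
\cite{horiyama} and typical pairs of solutions of random formulas
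\cite{wang}.

Two questions remain.
\begin{itemize}
\item How much conflict can the theorem of \cite{fang} tolerate? Can it be
extended to sets that have no pure literal and more clauses than variables?
\item For given $k$, what is the largest $s$ that guarantees an island?
\end{itemize}
Our main result, Theorem~\ref{main}, gives such an extension. It contains
both the theorem of \cite{fang} and the Hall condition.
Corollary~\ref{occ} and Proposition~\ref{sharp} show that the answer to the
second question is exactly $k-2$, for every $k\ge3$.

\section{Light Clause Set}\label{light}

We begin with a condition that involves no ordering. The \emph{weight} of a
clause $c$ is $w(c)=1/(|c|-1)$, which is infinite for a unit clause. The
\emph{load} of a literal $l\in\lit(C)$ is
\[
\load_C(l)=\sum_{c\in C,\ l\in c}w(c)\ +\max_{c\in C,\ l\in c}w(c).
\]
We call $C$ \emph{light} if every conflicting literal has load at most 1.
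Pure literals are not restricted. Every subset of a light set is light.

\begin{theorem}\label{lightTh}
A light set of clauses is a satisfiable island.
\end{theorem}

The proof occupies Sections~\ref{trees} and~\ref{charging}.

\begin{corollary}\label{occ}
Suppose that, for every $c\in C$, each literal of $c$ occurs in at most
$|c|-2$ clauses of $C$. Then $C$ is a satisfiable compositional island. In
particular, this holds if all clauses have at least $k\ge3$ literals and no
literal occurs more than $k-2$ times.
\end{corollary}
\begin{proof}
A literal with $d$ occurrences lies only in clauses of weight at most
$1/(d+1)$, so its load is at most 1. Apply Theorem~\ref{lightTh} to every
subset of $C$.
\end{proof}

For example, the formula
$(x_1\vee x_2\vee\bar x_3)\wedge(\bar x_1\vee\bar x_2\vee x_3)$ is light. It
is given in \cite{fang} as an island that no ordering explains. For a
comparison with the Hall condition, take any $k$-CNF on $n$ variables in
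which all $2n$ literals occur exactly $k-2$ times. It is light, has no pure
literal, and has $(2-4/k)n$ clauses. So it is not a Hall set when $k\ge4$.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(a)] For no $k\ge3$ can $k-2$ be replaced by $k-1$ in
Corollary~\ref{occ}.
\item[(b)] Theorem~\ref{lightTh} fails if the bound 1 on the load is replaced
by any larger constant.
\item[(c)] It also fails if the maximum is omitted from the load, even when
the bound is lowered to $5/6$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $k$ variables, take the $k$ clauses $x_i\vee\bigvee_{j\ne i}\bar x_j$.
They forbid exactly the states with one false variable. So the all-true state
is an isolated solution, and the all-false state is another solution. Each
literal occurs at most $k-1$ times and has load at most $k/(k-1)$. This
proves (a) and (b).

For (c), take as clauses the three rows and the four columns of
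\[
\begin{array}{cccc}
x_1&y_1&y_3&\bar x_3\\
x_2&\bar x_1&\bar y_1&\bar y_2\\
x_3&y_2&\bar x_2&\bar y_3
\end{array}
\]
The weights at each literal add up to $1/2+1/3=5/6$. Table~\ref{grid} lists
all the solutions, divided into two groups. No value of $y_1y_2y_3$ appears
in both groups, so flipping an $x_i$ cannot change the group. Within a line
of the table, entries in different groups differ in both $y_1$ and $y_2$, so
flipping a $y_i$ cannot change it either.
\end{proof}

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
$x_1x_2x_3$ & $y_1y_2y_3$, first group & $y_1y_2y_3$, second group\\ \hline
001 & 001, 100, 101, 110 & \\
010 & & 000, 010, 011, 111\\
011 & 001, 101 & \\
100 & 100, 101 & 010, 011\\
101 & 100, 101 & 010\\
110 & & 010, 011, 111\\
111 & 101 & 010\\ \hline
\end{tabular}
\end{center}
\caption{Solutions of the Formula in Proposition~\ref{sharp}(c)}\label{grid}
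\end{table}

\section{Clause Trees}\label{trees}

The Hall condition tests every subset of $C$. We show that it suffices to
test the subsets produced by a branching process, which we are free to
steer. The process is in the spirit of Meshulam's deletion and contraction
recursion \cite{meshulam} (see \cite{taylan} for hypergraphs), and its
stopping rule resembles the one in Lyubeznik's resolution \cite{lyubeznik}.
Schnider and Weber \cite{schnider} have applied Mayer--Vietoris sequences to
similar unions and intersections in their study of solution spaces. Our main
new ingredient is the choice of the tree and its analysis in
Section~\ref{charging}.

A \emph{position} is a pair $(R,T)$ of disjoint subsets of $C$. The clauses
of $R$ are \emph{pending}, those of $T$ are \emph{taken}, and the literals of
$\lit(T)$ are \emph{covered}. The position is \emph{final} if $R=\emptyset$.
It is \emph{dead} if some pending clause has all its literals covered.

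A \emph{clause tree} for $C$ has the root $(C,\emptyset)$. Final and dead
positions are its leaves. At any other position $(R,T)$, one clause $c\in R$
is \emph{chosen}, and there are two children. In $(R-c,T)$ the clause is
\emph{dropped}, and in $(R-c,T+c)$ it is taken.

\begin{theorem}\label{treeTh}
Suppose that $C$ has a clause tree in which, at every final leaf
$(\emptyset,T)$ with $T\ne\emptyset$, the set $T$ has a pure literal or
satisfies $|\var(T)|>|T|$. Then $C$ is a satisfiable island.
\end{theorem}
\begin{proof}
To the literals $x_i$ and $\bar x_i$ we assign the open half-spaces
$\{t_i>0\}$ and $\{t_i<0\}$ of $\mathbb R^n$. For a set $U$ of literals, let
$X_U$ be the union of their half-spaces. Put
\[
Y(R,T)=X_{\lit(T)}\cup\bigcap_{c\in R}X_c,\qquad
h_q(R,T)=H_q\bigl(Y(R,T),X_{\lit(T)}\bigr),
\]
where the empty intersection is $\mathbb R^n$. For $c\in R$, the sets
$A=Y(R-c,T)$ and $B=X_{\lit(T+c)}$ satisfy $A\cap B=Y(R,T)$ and
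$A\cup B=Y(R-c,T+c)$. With $Z=X_{\lit(T)}$, the sequence (\ref{exact})
becomes
\begin{equation}\label{step}
h_{q+1}(R-c,T+c)\to h_q(R,T)\to h_q(R-c,T)\to h_q(R-c,T+c).
\end{equation}

We claim that $h_q(R,T)=0$ for all $q\le|T|$ at every node of the tree with
$T\ne\emptyset$. We argue upwards from the leaves.
\begin{itemize}
\item The node is dead. Then $Y(R,T)=X_{\lit(T)}$, and all the groups vanish.
\item The node is final and $T$ has a pure literal, say $x_i$. Increasing
$t_i$ never leads out of $X_{\lit(T)}$. Moving $t_i$ linearly to
$\max(t_i,1)$ therefore deforms $X_{\lit(T)}$, within itself, into its convex
subset $\{t_i>0\}$. Hence $X_{\lit(T)}$ is contractible. Since
$Y(\emptyset,T)=\mathbb R^n$, all the groups vanish.
\item The node is final and $T$ has no pure literal. With $r=|\var(T)|$, we
have $X_{\lit(T)}=(\mathbb R^r-\{0\})\times\mathbb R^{n-r}$. Only $h_r$ can
be non-zero, and $r>|T|$ by hypothesis.
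\item The node is internal. By induction, the first and third groups in
(\ref{step}) vanish for $q\le|T|$. So the second does too.
\end{itemize}
This proves the claim.

Now follow the branch on which every clause is dropped. It has no dead
position. At each of its steps, the claim gives
$h_1(R-c,\{c\})=h_0(R-c,\{c\})=0$, so (\ref{step}) gives
$h_0(R,\emptyset)\cong h_0(R-c,\emptyset)$. Hence $X=\bigcap_{c\in C}X_c$
has $H_0(X)\cong H_0(\mathbb R^n)\cong\mathbb Q$. Thus $X$ is non-empty and
connected.

For a state $s$, let $O_s$ be the closed orthant in which $t_i\ge0$ when
$s(x_i)=1$ and $t_i\le0$ when $s(x_i)=0$. These orthants cover
$\mathbb R^n$, and $O_s$ meets $X$ if and only if $s$ is a solution. So $C$
is satisfiable. If $t\in X\cap O_s\cap O_{s'}$, then $t_i=0$ wherever $s$ and
$s'$ differ. Every state on a shortest path from $s$ to $s'$ then has $t$ in
its orthant, and is a solution. If $C$ were not an island, grouping the sets
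$X\cap O_s$ by the component of $s$ would therefore partition $X$ into
finitely many, and at least two, non-empty relatively closed sets. This
contradicts the connectedness of $X$.
\end{proof}

For a Hall set, any clause tree will do. So Theorem~\ref{treeTh} recovers the
fact that Hall sets are satisfiable islands.

\section{A Charging Argument}\label{charging}

We now build a tree in which the taken clauses cover more than two literals
each on average.

\begin{lemma}\label{count}
Suppose that every literal of $C$, whether pure or conflicting, has load at
most 1. Then $C$ has a clause tree in which $|\lit(T)|>2|T|$ at every final
leaf $(\emptyset,T)$ with $T\ne\emptyset$.
\end{lemma}

Assume the hypothesis of the lemma. It gives $2w(c)\le1$, so every clause has
at least three literals.

\subsection{The Tree}

For $k\ge3$ and $1\le j\le k$, define
\[
\rho(k,j)=\begin{cases}
\infty & \text{if } j=1,\\[2pt]
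\dfrac1{j-1}-\dfrac1{k-3} & \text{if } 2\le j\le k-3,\\[6pt]
0 & \text{otherwise.}
\end{cases}
\]
This is non-increasing in $j$, and less than 1 for $j\ge2$. The \emph{rate}
of a pending clause with $k$ literals, $j$ of them uncovered, is $\rho(k,j)$.
It never decreases along a branch. At a position that is not a leaf, we
choose a clause as follows, breaking ties arbitrarily.
\begin{description}
\item[Rule 1.] If some uncovered literal lies in exactly one pending clause,
fix such a literal and choose that clause.
\item[Rule 2.] Otherwise choose a pending clause of least rate.
\end{description}

Fix a branch that ends in a final leaf $(\emptyset,T)$ with $T\ne\emptyset$.
No position on it is dead, and every clause is chosen exactly once. For a
clause $c$, let $k_c=|c|$, let $j_c\ge1$ be the number of its literals that
are uncovered just before it is chosen, and let $\rho_c=\rho(k_c,j_c)$.

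A taken clause has \emph{type 1} or \emph{type 2}, according to the rule that
chose it. The literal fixed by Rule~1 for a clause of type~1 is its
\emph{private} literal. All other literals of $\lit(T)$ are \emph{shared}. We
use two observations.
\begin{enumerate}
\item[(i)] The private literal of $f$ lies in no other clause that is pending
when $f$ is chosen. It lies in no clause taken earlier, because it is still
uncovered. So it lies in no other taken clause at all.
\item[(ii)] A clause $e$ of type 2 has $j_e\ge2$, and hence $\rho_e<1$.
Indeed, if $j_e=1$, then every pending clause has infinite rate and so has
just one uncovered literal. As Rule~1 did not apply, the uncovered literal of
$e$ lies in a second pending clause. Taking $e$ then gives a dead position.
\end{enumerate}

\subsection{The Payments}

Give one unit of charge to each literal of $\lit(T)$, and none to the
clauses. Charge is moved in four ways.
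\begin{enumerate}
\item[(P1)] Each private literal pays 1 to its clause.
\item[(P2)] When a shared literal $l$ becomes covered by the taking of a
clause $e$, it pays $w(c)$ to every clause $c\ni l$ that was pending just
before this step, including $e$.
\item[(P3)] If this $e$ has type 2, then $l$ pays $e$ a further
$w(e)+(1-2w(e))\rho_e$. It also collects a \emph{toll} of $w(c)\rho_e$ from
every other pending clause $c\ni l$. We call $\rho_e$ the rate of the toll.
\item[(P4)] Let the \emph{debt} $D(c)$ be the sum of all tolls paid by $c$.
Each clause $f$ of type 1 with $D(f)>0$ receives $D(f)$ from a dropped
clause, its \emph{sponsor}.
\end{enumerate}

To define the sponsor of $f$, consider the last step at which $f$ paid a
toll. Rule~2 was used at that step, and the private literal of $f$ was
uncovered. So this literal lay in a second pending clause $d$, and we make
one such $d$ the sponsor. By (i), $d$ is dropped, and this happens before $f$
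is chosen. We obtain a third observation.
\begin{enumerate}
\item[(iii)] A dropped clause $d$ sponsors at most $j_d$ clauses, because
their private literals are distinct literals of $d$ that are uncovered when
$d$ is dropped. Every toll paid by $d$, or by a clause that it sponsors, is
paid while $d$ is pending. By Rule~2, its rate is at most $\rho_d$.
\end{enumerate}

\begin{lemma}\label{debt}
If all tolls paid by $c$ have rate at most $\xi\in[0,\infty]$, then
\begin{equation}\label{debtSum}
D(c)\le\frac1{k_c-1}\sum_{r=j_c+1}^{k_c}\min\{\rho(k_c,r),\xi\}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $D(c)=0$ if $j_c\ge k_c-3$;
\item[(b)] $D(c)\le1/4$;
\item[(c)] $D(c)\le\xi/(1+2\sqrt\xi)$ if $\xi$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
List the $k_c-j_c$ literals of $c$ that are covered before $c$ is chosen, in
the order of covering. Just before the step that covers the $i$th one, $c$
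has at least $k_c-i+1$ uncovered literals. By Rule~2, a toll collected by
this literal has rate at most $\rho(k_c,k_c-i+1)$. This proves
(\ref{debtSum}), and (a) follows.

By (a), we may assume $k_c\ge5$. With $N=k_c-3$, inequality (\ref{debtSum})
gives
\[
(N+2)D(c)\le\sum_{i=1}^N g(i),\qquad
g(t)=\min\Bigl\{\frac1t-\frac1N,\ \xi\Bigr\}.
\]
The sum is at most $\sum_{i=2}^N1/i\le\ln N\le\ln4-1+N/4\le(N+2)/4$. This
proves (b).

For (c), note that $g$ is non-increasing, and equals $\xi$ up to
$t_0=N/(1+N\xi)$. So the sum is at most
\[
\int_0^N g(t)\,dt=\xi t_0+\ln\frac N{t_0}-\frac{N-t_0}N=\ln(1+N\xi).
\]
Put $a=1+2\sqrt\xi$. The tangent to the logarithm at $a$, and the inequality
$\ln a\le(a-1/a)/2$ for $a\ge1$, give
\[
\ln(1+N\xi)\le\ln a-1+\frac{1+N\xi}a
\le\frac{(a-1)^2}{2a}+\frac{N\xi}a=\frac{(N+2)\xi}a .
\]
Dividing by $N+2$ proves (c).
\end{proof}

\subsection{The Final Charges}

\begin{proof}[Proof of Lemma~\ref{count}]
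We show that every taken clause ends with charge at least 2, and that no
literal or dropped clause ends with negative charge.

\medskip\noindent\emph{Literals.}
A private literal ends with 0. Let a shared literal $l$ be covered by taking
$e$, and let $\lambda$ be the total weight of the other clauses that contain
$l$ and are pending at that step. The load bound gives $\lambda+2w(e)\le1$.
If $e$ has type 1, then $l$ keeps $1-\lambda-w(e)>0$. If $e$ has type 2, then
by (ii) it keeps
\[
1-\lambda-2w(e)-(1-2w(e))\rho_e+\lambda\rho_e
=(1-\lambda-2w(e))(1-\rho_e)\ge0.
\]

\medskip\noindent\emph{Clauses of type 1.}
Such a clause $f$ receives 1 from its private literal. By (i), its other
$k_f-1$ literals are shared, and each pays it $w(f)$. Its debt is refunded.
It ends with exactly 2.

\medskip\noindent\emph{Clauses of type 2.}
Let $e$ be such a clause, and write $k,j,\rho$ for $k_e,j_e,\rho_e$. By (i),
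all its literals are shared. All $k$ of them pay it under (P2), and $j$ of
them pay it under (P3). Its final charge is therefore
\begin{equation}\label{typeTwo}
\frac{k+j+j(k-3)\rho}{k-1}-D(e).
\end{equation}
Recall that $j\ge2$. If $j\ge k-2$, then $\rho=D(e)=0$, and (\ref{typeTwo})
is at least 2. Otherwise, the sum in (\ref{debtSum}) has at most $k-3$
non-zero terms, each at most $\rho$. Then (\ref{typeTwo}) is at least
\[
\frac{k+j+(j-1)(k-3)\rho}{k-1}=\frac{k+j+(k-3)-(j-1)}{k-1}=2.
\]

\medskip\noindent\emph{Dropped clauses.}
Let $d$ be dropped, and write $k,j,\xi$ for $k_d,j_d,\rho_d$. The $k-j$
literals of $d$ that were covered while it was pending are shared, by (i). So
$d$ receives $(k-j)/(k-1)$. By (iii), it pays its own debt and at most $j$
others, and Lemma~\ref{debt} applies to all these debts with this $\xi$. If
$\xi=0$, it pays nothing. Otherwise $j=1$ or $2\le j\le k-3$.
\begin{itemize}
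\item $j=1$: The clause receives 1 and pays at most $2/4$.
\item $j=2$: Here $k\ge5$, so it receives at least $3/4$. It pays at most
$3/4$.
\end{itemize}
In the remaining cases, put $J=j-1\ge2$. The clause receives
\[
1-\frac J{k-1}\ \ge\ 1-\frac J{k-3}\ =\ J\xi .
\]
\begin{itemize}
\item $3\le j\le k-4$: Here $\xi\ge1/J-1/(J+2)\ge1/J^2$. By
Lemma~\ref{debt}(c), each debt is at most $J\xi/(J+2)$. There are at most
$J+2$ of them.
\item $3\le j=k-3$: Here $\xi=1/(J(J+1))\ge1/(2J)^2$, so each debt is at most
$J\xi/(J+1)$. Since $D(d)=0$ by Lemma~\ref{debt}(a), at most $J+1$ of them
are non-zero.
\end{itemize}
In every case, $d$ ends with non-negative charge.

\medskip
The total charge is $|\lit(T)|$, so $|\lit(T)|\ge2|T|$. To see that the
inequality is strict, consider the first taken clause $e$, for which
$j_e=k_e$. If it has type 2, it ends with $2k_e/(k_e-1)>2$. If it has type 1,
it covers a shared literal, and that literal keeps a positive charge.
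\end{proof}

\begin{proof}[Proof of Theorem~\ref{lightTh}]
Let $C$ be light, and let $C_0$ consist of the clauses that contain no pure
literal of $C$. Every literal of $C_0$ is conflicting in $C$, so its load in
$C_0$ is at most 1. Build a clause tree by first choosing all the clauses of
$C-C_0$. Below the position $(C_0,\emptyset)$, use the tree of
Lemma~\ref{count}. Elsewhere, continue arbitrarily.

Let $(\emptyset,T)$ be a final leaf with $T\ne\emptyset$. If $T$ contains a
clause of $C-C_0$, then it has a pure literal. Otherwise
$|\var(T)|\ge|\lit(T)|/2>|T|$. So Theorem~\ref{treeTh} applies.
\end{proof}

\section{Primal Light Clause Set}\label{primal}

As in \cite{fang}, only a leading part of each clause needs to be
controlled. Let $V_1,\dots,V_m$ be an ordered partition of the variables. The
\emph{primal part} $p(c)$ of a clause $c$ consists of its literals on $V_i$,
where $V_i$ is the first class that contains a variable of $c$. We call $i$
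the \emph{level} of $c$. The \emph{layer} $P_i$ consists of the primal parts
of all clauses of level $i$, with repetitions. We call $C$ \emph{primal
light} if all its layers are light for some ordered partition.

\begin{theorem}\label{main}
Every primal light set of clauses is a satisfiable compositional island. More
generally, the same conclusion holds if, for some ordered partition, each
layer is either light or a Hall set.
\end{theorem}
\begin{proof}
We follow the sweep of \cite{fang}, moving a whole class at a time. Subsets
of light sets are light, and subsets of Hall sets are Hall sets. By
Theorems~\ref{lightTh} and~\ref{treeTh}, every subset of $P_i$ is therefore a
satisfiable island on the variables $V_i$. Choose a solution $a_i$ of each
$P_i$. Together they form a solution $a$ of $C$.

Let $s$ be a solution of $C$ that agrees with $a$ on $V_1,\dots,V_{i-1}$. Let
$P'$ consist of the members of $P_i$ that $s$ satisfies. Both $a_i$ and the
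restriction of $s$ to $V_i$ solve $P'$. So we can move from $s$ to a state
that agrees with $a_i$ on $V_i$, flipping only variables of $V_i$ and keeping
$P'$ satisfied. Each clause $c\in C$ stays true during these moves.
\begin{itemize}
\item The level of $c$ is less than $i$: The part $p(c)$ is satisfied by $a$,
and its variables are not flipped.
\item The level is $i$ and $p(c)\in P'$: The part $p(c)$ stays true.
\item The level is $i$ and $p(c)\notin P'$: The state $s$ satisfies $c$ by a
variable outside $V_i$, which is not flipped.
\item The level is greater than $i$: No variable of $c$ is flipped.
\end{itemize}
Doing this for $i=1,\dots,m$ joins any solution to $a$. So $C$ is an island.
Every subset of $C$ satisfies the hypothesis with the same partition, so the
island is compositional.
\end{proof}

Suppose that every class is a single variable. Then the primal parts are the
primal literals. They have infinite weight, so a layer is light exactly when
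it has no conflicting literal. This case of Theorem~\ref{main} is the main
theorem of \cite{fang}. With a single class, we get back
Theorem~\ref{lightTh} and the Hall condition. The examples after
Corollary~\ref{occ} show that the extension is strict.

An exact and efficient test for compositional islands should not be expected.
Given a set $G$ of clauses and new variables $x$ and $y$, consider
\[
C=\{x\vee y\vee g\mid g\in G\}\cup\{\bar x\vee\bar y\}.
\]
A subset without the last clause is primal non-conflicting. For a subset with
it, all states with $x\ne y$ are solutions, and the subset is an island
exactly when it also has a solution with $x=y=0$. So $C$ is a compositional
island if and only if $G$ is satisfiable, and recognising compositional
islands is NP-hard.

\section{A Greedy Algorithm}\label{greedy}

Although there are exponentially many ordered partitions, a suitable one can
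be found greedily. For a set $S$ of variables, let $C|S$ be obtained by
restricting each clause to its literals on $S$ and discarding empty
restrictions. The procedure in Figure~\ref{alg} removes overloaded variables
until the restriction is light, and uses the remaining variables as the next
class.

\begin{figure}[ht]
\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{procedure} \textsf{lightLayers}($C$)\\
\>$L\leftarrow$ the empty list;\\
\>\textbf{while} $C\ne\emptyset$ \textbf{do}\\
\>\>$S\leftarrow\var(C)$;\\
\>\>\textbf{while} $C|S$ has a conflicting literal $l$ with
$\load_{C|S}(l)>1$ \textbf{do}\\
\>\>\>remove the variable of $l$ from $S$;\\
\>\>\textbf{if} $S=\emptyset$ \textbf{then fail};\\
\>\>append $S$ to $L$;\\
\>\>remove from $C$ all clauses with a variable in $S$;\\
\>\textbf{return} $L$, with any unused variables as a last class
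\end{tabbing}
\end{minipage}
\end{center}
\caption{The \textsf{lightLayers} algorithm}\label{alg}
\end{figure}

\begin{proposition}\label{recog}
The procedure \textsf{lightLayers} runs in polynomial time. It succeeds if
and only if $C$ is primal light, and it then returns an ordered partition
whose layers are all light.
\end{proposition}
\begin{proof}
There are at most $n$ rounds of the outer loop, each with at most $n$
removals. If the procedure succeeds, the non-empty layers of its output are
the sets $C|S$ at the ends of the inner loops, and these are light.

Conversely, let the input be primal light for $V_1,\dots,V_m$. Let
$C'\ne\emptyset$ be the set of clauses left at the start of some round. Let
$V_i$ be the first class that meets $\var(C')$, and put
$S_0=V_i\cap\var(C')$. Then $C'|S_0$ is a subset of the layer $P_i$, so it is
light. Suppose that $S\supseteq S_0$, as holds at the start of the round. A
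literal on $S_0$ is conflicting in $C'|S$ exactly when it is conflicting in
$C'|S_0$. Its load in $C'|S$ is no larger, because the same clauses contain
it and their restrictions are no shorter. So no variable of $S_0$ is ever
removed from $S$, and the round does not fail.
\end{proof}

This test can enlarge the islands extracted in \cite{fang}. Start from the
primal non-conflicting subset $Q$ that their algorithm returns. Try the
remaining clauses one by one, and keep a clause if \textsf{lightLayers} still
succeeds. Since subsets of primal light sets are primal light, the result is
an inclusion-maximal primal light subset containing $Q$. It is found in
polynomial time and is a compositional island.

The proof in \cite{fang} constructs a solution and short paths explicitly.
Our proof of Theorem~\ref{lightTh} shows only that a solution and paths
exist. We leave open whether any two solutions of a light set are joined by
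polynomially many local moves, and whether such moves can be found in
polynomial time.

\begin{thebibliography}{99}

\bibitem{buys} P.~Buys, R.~J.~Kang and K.~Ozeki.
Reconfiguration of independent transversals.
\emph{Random Structures \& Algorithms} 67(1), 2025. arXiv:2407.04367.

\bibitem{cames} W.~Cames van Batenburg, P.~Haxell, R.~J.~Kang and
R.~Wdowinski. Supersaturation and reconfiguration diameter of independent
transversals. arXiv:2611.21966, 2026.

\bibitem{fang} H.~Fang, Y.~Kilani, J.~H.~M.~Lee and P.~J.~Stuckey.
Islands for SAT. arXiv preprint, July 2006.

\bibitem{gopalan} P.~Gopalan, P.~G.~Kolaitis, E.~Maneva and
C.~H.~Papadimitriou. The connectivity of Boolean satisfiability:
computational and structural dichotomies.
\emph{SIAM Journal on Computing} 38(6), 2009.

\bibitem{hatcher} A.~Hatcher. \emph{Algebraic Topology}, Section 2.1.
Cambridge University Press, 2002.

\bibitem{horiyama} T.~Horiyama, S.~Mineyoshi, Y.~Okura, K.~Seto and
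J.~Teruyama. The complexity of Boolean connectivity problem of $k$-Horn
formulas. arXiv:2608.19569, 2026.

\bibitem{kimura} K.~Kimura and A.~Suzuki.
Trichotomy for the reconfiguration problem of integer linear systems.
\emph{Theoretical Computer Science} 856, 2021.

\bibitem{lyubeznik} G.~Lyubeznik. A new explicit finite free resolution of
ideals generated by monomials in an $R$-sequence.
\emph{Journal of Pure and Applied Algebra} 51, 1988.

\bibitem{meshulam} R.~Meshulam. Domination numbers and homology.
\emph{Journal of Combinatorial Theory, Series A} 102, 2003.

\bibitem{schnider} P.~Schnider and S.~Weber.
A topological version of Schaefer's dichotomy theorem.
arXiv:2307.03446, 2023.

\bibitem{shigenobu} T.~Shigenobu and N.~Kamiyama.
On connectedness of solutions to integer linear systems.
arXiv:2411.19516, 2024.

\bibitem{taylan} D.~Taylan. Bounds on the connectivity of the independence
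complexes of hypergraphs. arXiv:2411.10365, 2024.

\bibitem{wang} C.~Wang, Y.~Yin, Y.~Yu and Y.~Zhang.
Single-variable connectivity in random $k$-SAT. arXiv:2611.05981, 2026.

\bibitem{wdowinski} R.~Wdowinski. Hall's theorem for reconfigurations and
higher dimensional topological connectedness. arXiv:2511.04863, 2025.

\end{thebibliography}

\end{document}
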